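# High-Dimensional Multi-Task Learning with Unknown Noise Covariance: Fiducial Search and a Computational Threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ellipsoids for multi-task regression take their shape from the noise covariance, which is rarely known. This article asks how many observations an efficient method needs in order to predict every linear combination of the tasks with asymptotically ideal accuracy. There are $m$ tasks, $p$ well-conditioned Gaussian predictors of which at most $k$ are active, and Gaussian noise with an arbitrary unknown covariance. For exhaustive search, $n\gg m+k\log p$ suffices. We prove that stepwise search on a recalibrated fiducial score succeeds when $n\gg m+k\log p+k\sqrt{m\log p}$, without screening or a minimum signal condition. Its running time is polynomial in the dimensions and in the logarithm of the signal-to-noise ratio. Two lower bounds, both for $k\le p^{1/2-\delta}$, address the extra term. Under the bipartite planted clique conjecture, and for polynomially related dimensions, no polynomial-time algorithm can reduce it by a power of $m$. Unconditionally, polynomial tests of degree $O(\log p)$ need this term, up to a constant, even to detect arbitrarily strong signals with isotropic predictors.

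**KEYWORDS:** Large $p$ small $n$; Low-degree polynomials; Planted clique; Prediction ellipsoids; Stepwise selection

## 1. Introduction

Multi-task learning fits several related problems together. In its regression form, $n$ independent copies of a pair $(x,y)\in\mathbb R^p\times\mathbb R^m$ follow

$$Y_{n\times m}=X_{n\times p}B_{p\times m}+E_{n\times m}.\tag{1}$$

The rows of $E$ are $N_m(0,\Sigma)$ with $\Sigma$ unknown. The set $M_0$ of nonzero rows of $B$ has at most $k$ elements.

Wei and Lee (2022) applied generalized fiducial inference (GFI) to (1) and obtained model probabilities, confidence ellipsoids and prediction ellipsoids. They point out that a joint analysis matters most when the tasks are many or strongly correlated. Their theorem, however, requires $|M_0|+m=o(\log n)$. It also assumes that a screening step has already produced a short list containing $M_0$. This article studies what can actually be computed when $m$ is large and $\Sigma$ is unrestricted.

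Correlation helps because some combinations $c^Ty$ carry little noise, so the ellipsoids should be thin in those directions. We therefore judge a predictor $f$ by its *inflation*

$$\mathcal I(f)=\max_{c\ne0}\frac{\mathbb E\,[\{c^T(y-f(x))\}^2]}{c^T\Sigma c}\ge1,\tag{2}$$

where the expectation is over a new pair. For well-conditioned Gaussian predictors, we obtain the following sufficient conditions for $\mathcal I\to1$.

| Noise covariance | Computation | Sample size |
|---|---|---|
| unknown | unrestricted | $n\gg m+k\log p$ |
| known | polynomial time | $n\gg(m+k)\,\mathrm{polylog}\,p$, if $n\le p$ and the signal-to-noise ratio is polynomial in $p$ |
| unknown | polynomial time | $n\gg m+k\log p+k\sqrt{m\log p}$ |

The main results are the last line and lower bounds that match it. The bound for all polynomial-time algorithms is conditional on a planted clique conjecture. The bound for low-degree polynomials is unconditional. When $m=k$ and $p=k^3$, for example, not knowing $\Sigma$ raises the computational sample size from about $k$ to about $k^{3/2}$.

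The cause is a saturation effect. After the responses are whitened, a missed direction contributes at most one to the sum of squared canonical correlations, however strong its signal. This unit may be spread over $k$ predictors. A single predictor becomes visible only when its share exceeds about $(\sqrt{m\log p}+\log p)/n$.

Several lines of work are related. With $\Sigma$ known, the group Lasso on whitened responses attains the minimax Frobenius rate (Lounici et al. 2011), and Bellec and Romon (2021) give confidence ellipsoids under white noise. Unknown $\Sigma$ is treated by Rothman, Levina, and Zhu (2010), Chen and Banerjee (2018), Koner and Williams (2021), Molstad (2022), and Tan, Romon, and Bellec (2022). We know of no earlier polynomial-time guarantee at our sample size that is uniform over $B$ and $\Sigma$.

The closest work is that of Gao, Ma, and Zhou (2017) on sparse canonical correlation analysis. Their efficient estimator needs a sample size proportional to the product of the two sparsities, which here gives $km\log p$. Their planted clique bound concerns equal sparsities. Laha and Mukherjee (2023) give low-degree bounds for that problem. In a Gaussian sequence model, Collier and Dalalyan (2019) found a $\sqrt m$ loss for group thresholding and asked whether efficient methods can avoid it. For a single response, Kelner et al. (2024) and Xie and Huang (2026) study barriers caused by the design covariance. Our low-degree barrier holds when that covariance is the identity.

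Section 2 recalls the fiducial construction, and Section 3 describes the method. Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

## 2. Background of Generalized Fiducial Inference

GFI inverts a data-generating equation to obtain a distribution on its parameters (Hannig et al. 2016). For a model $M\subseteq\{1,\dots,p\}$, let $H_M$ project onto the columns of $X_M$. Let $\hat B_M$ be the least squares estimate, padded with zero rows when convenient, and put

$$S_M=Y^T(I-H_M)Y,\qquad \hat\Sigma_M=S_M/n.$$

Given $M$, Wei and Lee (2022) draw from the inverse Wishart and matrix normal distributions

$$\Sigma\sim W_m^{-1}(n-|M|,S_M),\qquad B\mid\Sigma\sim MN\big(\hat B_M,(X_M^TX_M)^{-1},\Sigma\big).\tag{3}$$

Their weight for $M$ is $|S_M|^{-(n-|M|-m)/2}$ times a function of $|M|$ that includes the penalty $(n^{m/2}p)^{-|M|}$. We keep (3) and the determinant, but change the exponent and the penalty.

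## 3. Stepwise Fiducial Search for Multi-Task Learning

### 3.1. The Model Score

Let $p\ge3$ and $k\ge1$. For a constant $A$ fixed in Theorem 1, set

$$L=\log p,\qquad \lambda=\sqrt{mL}+L,\qquad \tau=A\lambda,\qquad K=\lfloor n/(1000L)\rfloor .$$

On models of size at most $K$, define the probability

$$r(M)\propto R(M)=|S_M|^{-n/2}\prod_{i=0}^{|M|-1}\Big(1-\frac{m+2\tau}{n-i}\Big)^{n/2}.$$

With the common exponent $n/2$, $r$ is invariant under invertible linear changes of the tasks.

To interpret the penalty, write $N=n-|M|$ and, for $j\notin M$,

$$T_j(M)=N\Big(1-\frac{|S_{M\cup\{j\}}|}{|S_M|}\Big)-m .$$

This statistic has mean zero when $M\supseteq M_0$, and

$$\frac{R(M\cup\{j\})}{R(M)}=\Big(\frac{N-m-2\tau}{N-m-T_j(M)}\Big)^{n/2}.\tag{4}$$

A predictor therefore pays for its expected spurious fit, plus a margin of order $\lambda$. The role of this centering for $p<n$ is known from Yanagihara, Wakaki, and Fujikoshi (2015) and Bai et al. (2022).

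### 3.2. The Search

Two models are *neighbors* if they differ by one addition, deletion or swap. A model $M$ with $|M|\le K$ is *stable* if no neighbor of size at most $K$ has score at least $p^4R(M)$. In particular, every local mode is stable.

Start from the empty model. While the current model is not stable, move to any neighbor that witnesses this. Call the result $\hat M$. Each move examines at most $p^2$ models, and $k$ need not be known.

### 3.3. Point Estimates, Confidence Ellipsoids, and Prediction Ellipsoids

The point estimates are $\hat B_M$ and $\hat\Sigma_M$ at $M=\hat M$. Let $q_N=\frac{m}{N-m+1}F_{m,N-m+1}(\alpha)$, using the upper $\alpha$ quantile of the $F$ distribution. For the conditional mean $B^Tx$, (3) gives the ellipsoid

$$\big\{\mu:(\mu-\hat B_M^Tx)^TS_M^{-1}(\mu-\hat B_M^Tx)\le q_{n-|M|}\,x_M^T(X_M^TX_M)^{-1}x_M\big\}.\tag{5}$$

For prediction, we calibrate on $n$ held-out observations $(X',Y')$. With $S'=(Y'-X'\hat B_M)^T(Y'-X'\hat B_M)$, use

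$$\big\{y:(y-\hat B_M^Tx)^T(S')^{-1}(y-\hat B_M^Tx)\le q_n\big\}.\tag{6}$$

## 4. Theoretical Properties

### 4.1. Preliminaries and Notations

Write $\Gamma=\operatorname{cov}(x)$, let $\beta_j^T$ be row $j$ of $B$, and let $\|\cdot\|$ be the Euclidean or spectral norm. For a linear predictor, (2) becomes

$$\mathcal I(\hat B)=1+\|\Gamma^{1/2}(\hat B-B)\Sigma^{-1/2}\|^2.$$

Thus $\mathcal I(0)-1$ is the largest signal-to-noise ratio of any combination of tasks.

Let $B_M$ be the population coefficient of $y$ on $x_M$, padded with zeros. Define

$$\Sigma_M=\operatorname{cov}(y\mid x_M)=\Sigma+(B_M-B)^T\Gamma(B_M-B),\qquad V(M)=\operatorname{tr}(I-\Sigma_M^{-1}\Sigma).\tag{7}$$

Here $V(M)$ is the population Pillai trace of the signal that $M$ misses. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\phi$ below.

### 4.2. Assumptions

**(A1)** Model (1) holds with $|M_0|\le k$. The rows of $X$ are iid $N_p(0,\Gamma)$ and independent of $E$. Both $\Gamma$ and $\Sigma$ are positive definite.

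**(A2)** For a known constant $\phi\in(0,1]$,
$$\Gamma\succeq\phi I,\qquad \max_j\Gamma_{jj}\le1/\phi,\qquad \operatorname{cov}(x\mid y)\preceq I/\phi .$$

If the eigenvalues of $\Gamma$ lie in $[\phi,1/\phi]$, then (A2) holds for every $B$ and $\Sigma$.

Only Theorem 5 uses the next assumption. It is a weak form of the bipartite planted clique conjecture of Brennan and Bresler (2020).

**(A3)** Let $p$ and $m$ be polynomially related, with $k=o(\sqrt p)$ and $\ell=o(\sqrt m)$. Consider testing a $p\times m$ matrix of fair bits against one in which a uniformly chosen $k\times\ell$ submatrix is set to one. No randomized polynomial-time test has error probabilities summing to at most $1/2$ at all large sizes.

Real arithmetic and Gaussian sampling are counted at unit cost.

### 4.3. Main Results

The first theorem describes all local modes of the score.

**Theorem 1.** *Assume (A1)–(A2). There are constants $A$ and $C$ such that, if $n\ge C(m+kL)$, the following holds with probability at least $1-Cp^{-2}$. Every stable model satisfies*

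$$|M\setminus M_0|\le C\,|M_0\setminus M|,\qquad V(M)\le C\,|M_0\setminus M|\,\frac{\lambda}{n},\tag{8}$$

*and the search stops after at most $nm\log\{4\mathcal I(0)\}$ moves.*

By (8), at most $2Ck\lambda/n$ eigenvalues of $\Sigma^{-1}\Sigma_M$ exceed two. The threshold is reached when this count falls below one.

**Theorem 2.** *Assume (A1)–(A2) and $\epsilon_n:=(m+k\lambda)/n\le c$. With probability at least $1-Cp^{-2}$, every stable model $M$ satisfies:*

*(a) $\mathcal I(\hat B_M)\le1+C\epsilon_n$ and $\|\Sigma^{-1/2}\hat\Sigma_M\Sigma^{-1/2}-I\|\le C\sqrt{\epsilon_n}$.*

*(b) $\|\Gamma^{1/2}(\hat B_M-B)\Sigma^{-1/2}\|_F^2\le Ck(m+L)/n$.*

*(c) If $\beta_j^T\Sigma^{-1}\beta_j\ge C\lambda/n$ for all $j\in M_0$, then $M=M_0$ and $r(M_0)\ge1-2p^{-2}$.*

For $k\le\sqrt p$, the rate in (b) is minimax even when $\Sigma$ is known (Lounici et al. 2011).

**Corollary 1.** *Fix $\alpha\in(0,1)$ and assume the conditions of Theorem 2.*

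*(a) The ellipsoid (6) covers a new response with probability exactly $1-\alpha$. If $\epsilon_n\to0$ and $p\to\infty$, the ratio of its width to that of $\{e:e^T\Sigma^{-1}e\le\chi_m^2(\alpha)\}$ tends to one in probability, uniformly over directions.*

*(b) Under the signal condition of Theorem 2(c), for each fixed $x$ with $x_{M_0}\ne0$, the coverage of (5) is within $Cp^{-2}$ of $1-\alpha$.*

The term $k\sqrt{mL}$ disappears if computation is unrestricted or if $\Sigma$ is known.

**Theorem 3.** *Assume (A1), with $k$ known.*

*(a) If $n\ge C(m+kL)$, an exhaustive search returns, with probability at least $1-Cp^{-2}$, a model satisfying Theorem 2(a) with $(m+kL)/n$ in place of $\epsilon_n$.*

*(b) Assume also (A2), $n\le p$, and $\mathcal I(0)\le p^h$ for a known constant $h$. If $\Sigma$ is known and $(m+kL^3)L^2/n\to0$, a polynomial-time forward selection achieves $\mathcal I\to1$ in probability.*

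### 4.4. Computational Lower Bounds

The first lower bound applies to each pair $(B,\Sigma)$ separately. Let $\Gamma=I$ and put $G=B\operatorname{cov}(y)^{-1/2}$. Let $\omega$ be the largest squared row norm of $G$. Equivalently, $\omega$ is the largest squared multiple correlation between one predictor and $y$.

Let $\mathbb P$ be the law of the sample after $y$ is whitened, the tasks are rotated by a Haar orthogonal matrix, and the predictors are permuted uniformly at random. This is a mixture of models of the form (1). Let $\mathbb Q$ be the law under which $X$ and $Y$ are independent standard Gaussian matrices.

**Theorem 4.** *Assume (A1), $\Gamma=I$ and $k^2<p$.*

*(a) Suppose that $D\ge1$ and*
$$(n+m+D)\,\omega\le\tfrac12\log(p/k^2)\max\{1,\sqrt{m/D}\}.\tag{9}$$
*Then every polynomial $F(X,Y)$ of degree at most $D$ satisfies*
$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le(e^{k/\sqrt p}-1)\operatorname{var}_{\mathbb Q}F .$$

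*(b) If $n\ge C(m+kL)$ and $n\omega\ge C\lambda$, the empty model is unstable under $\mathbb P$ and stable under $\mathbb Q$, each with probability at least $1-Cp^{-2}$.*

Suppose $k\le p^{1/2-\delta}$, $D=O(L)$ and $m+D\le n$. Then (9) holds whenever $n\omega$ is a small enough multiple of $\lambda$. So, for every $(B,\Sigma)$ and $n\ge C(m+kL)$, one step of the search attains the detection threshold of these polynomials up to a constant.

For example, take $G=\rho\sum_{i\le s}v_ie_i^T$ with $0<\rho<1$ and $s\le\min(k,m)$. Here the $e_i$ are coordinate vectors, and the $v_i$ are unit vectors with equal entries on disjoint sets of size $\lfloor k/s\rfloor$. Then $\omega<2s/k$ for every $\rho$. Hence a small multiple of $k\lambda/n$ directions can be hidden, which matches (8). With $s=1$,

$$\mathcal I(0)=\frac1{1-\rho^2},\qquad \beta_j^T\Sigma^{-1}\beta_j=\frac{\rho^2}{k(1-\rho^2)}\quad(j\in M_0).$$

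Both are unbounded as $\rho\to1$, yet the signal stays invisible to these polynomials until $n$ is of order $k\lambda$.

Low-degree bounds are evidence of hardness (Kunisky, Wein, and Bandeira 2019), but they do not exclude every algorithm (Chen and Li 2026). In particular, lattice methods can evade them when the noise is exponentially small (Zadik et al. 2022). The next result covers all polynomial-time algorithms.

Let $\mathcal P_\theta$ consist of $N(0,I_{p+m})$ and the laws

$$y\sim N_m(0,I),\qquad x\mid y\sim N_p\big(\sqrt\theta\,(u^Ty)\,v,\ I\big),\tag{10}$$

where $u$ is a unit vector and $v$ has $k$ entries equal to $k^{-1/2}$ and the rest zero. Under (10),

$$\Gamma=I+\theta vv^T,\qquad B=\frac{\sqrt\theta}{1+\theta}vu^T,\qquad\Sigma=I-\frac\theta{1+\theta}uu^T.$$

For $\theta\le k$, these laws satisfy (A1)–(A2) with $\phi=1/2$.

**Theorem 5.** *Assume (A3) and fix $\delta\in(0,1/2)$. Let*

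$$n^\delta\le m=o(n),\qquad n\le p\le n^{1/\delta},\qquad k\le p^{1/2-\delta},\qquad0<\theta\le km^{1/2-\delta}/n,$$

*and put $\kappa=1+\theta$. For each item below, no polynomial-time algorithm outputs it from $n$ observations with probability at least $0.9$, under every law in $\mathcal P_\theta$ and for all large $n$.*

*(a) For $\theta\ge7$: a predictor $f$, evaluable in polynomial time, with $\mathcal I(f)\le\kappa/8$.*

*(b) For $\theta\ge7$: a matrix $\hat\Sigma$ with $\kappa^{-1/3}\Sigma\preceq\hat\Sigma\preceq\kappa^{1/3}\Sigma$.*

*(c) For $\theta\ge7$: a list of models of size at most $n/10$, one of which contains $M_0$.*

*(d) For $\theta\le1$: a matrix $\hat B$ with $\mathcal I(\hat B)\le1+\theta/20$.*

Taking $\theta=15$ shows that $\mathcal I\le2$ is out of reach when $15n\le km^{1/2-\delta}$, even though $\Gamma$ and $\Sigma$ have condition number 16. Part (d) shows that, above the threshold, the term $k\sqrt{mL}/n$ in the inflation bound cannot be improved by a power of $m$. Part (c) shows that the screening step can itself be intractable.

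For a concrete case, let $m=k$, $p=k^3$, $n=\lceil k^{5/4}\rceil$ and $\theta=k^{1/5}$. Exhaustive search has $\mathcal I\to1$ throughout $\mathcal P_\theta$. Under (A3), no efficient method can guarantee even $\mathcal I\le k^{1/5}/8$.

## 5. Conclusion

Under (A1)–(A2), stepwise fiducial search yields prediction ellipsoids of asymptotically ideal width once $n\gg m+k\log p+k\sqrt{m\log p}$, whatever $B$ and $\Sigma$ may be. Theorems 3–5 identify the last term as a computational cost of not knowing $\Sigma$.

The proofs use Gaussian predictors, and the constants are not tuned for practice. The laws (10) do not meet the signal condition of Theorem 2(c) below the threshold. Hardness for strong signals with isotropic predictors is therefore established only for low-degree polynomials, and we do not have a reduction for that case.

## Appendix A. Proof of Theorem 1

We use two standard bounds. First, except with probability $2e^{-z}$, an $N\times q$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt q+\sqrt{2z}$ and, if $q\le N$, smallest singular value at least $\sqrt N-\sqrt q-\sqrt{2z}$ (Davidson and Szarek 2001).

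Second, if $g\sim N_q(\mu,\Omega)$, then except with probability $4e^{-z}$,

$$\big|\|g\|^2-\|\mu\|^2-\operatorname{tr}\Omega\big|\le\tfrac12\|\mu\|^2+6\|\Omega\|(\sqrt{qz}+z).\tag{11}$$

This combines Lemma 1 of Laurent and Massart (2000) with the Gaussian tail bound for $\mu^T(g-\mu)$.

For $|M|\le K+1$, put

$$a=|M_0\setminus M|,\quad b=|M\setminus M_0|,\quad d=a+b,\quad N=n-|M|,\quad z=2(d+1)L.$$

At most $p^d$ models share a given $d$, so $\sum_Me^{-z}\le2p^{-2}$. A bound that fails for fixed $M$ with probability at most $Ce^{-z}$ therefore holds for all these models, except with probability $Cp^{-2}$.

The sample size condition ensures $m\le n/100$, $d+1\le3K$ and $z\le0.006n$. By joint normality, $S_M\sim W_m(N,\Sigma_M)$ for every $M$. We may thus assume

$$\tfrac n2\Sigma_M\preceq S_M\preceq2n\Sigma_M,\qquad X_M^TX_M\succeq\tfrac n2\Gamma_{MM},\qquad\max_j\|X_{\{j\}}\|^2\le2n/\phi.\tag{12}$$

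Note also that $\sqrt{mdz}+z\le4d\lambda$ when $d\ge1$.

Let $T^+(M)$ be the maximum of zero and the $T_j(M)$ with $j\in M_0\setminus M$. For $b\ge1$, let $T^-(M)=\min_{j\in M\setminus M_0}T_j(M\setminus\{j\})$.

**Lemma 1.** *There is $C_0\ge1$, depending on $\phi$ but not on $A$, such that with probability at least $1-Cp^{-2}$, all $M$ with $|M|\le K+1$ satisfy*

$$nV(M)\le C_0\{aT^+(M)+d\lambda\},\tag{13}$$
$$bT^-(M)\le C_0\{nV(M)+d\lambda\}\qquad\text{if }b\ge1.\tag{14}$$

*Proof.* Fix $M$. All quantities are invariant under invertible linear changes of $y$, so take $\Sigma_M=I$.

**Step 1: additions.** Let $J$ be disjoint from $M$. Express $(I-H_M)X_J$ and $(I-H_M)Y$ in an orthonormal basis of the range of $I-H_M$. The resulting matrices $\tilde X$ and $\tilde Y$ have $N$ iid Gaussian rows, and

$$\tilde X=\tilde Y\Theta+\Xi,\qquad \Theta=\operatorname{cov}(y,x_J\mid x_M).$$

Here $\Xi$ is independent of $\tilde Y$, with row covariance $\Omega=\operatorname{cov}(x_J\mid x_M,y)\preceq I/\phi$.

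Let $P$ project onto the columns of $\tilde Y$. The determinant lemma gives $T_j(M)=N\|P\tilde X_j\|^2/\|\tilde X_j\|^2-m$. Hence

$$\sum_{j\in J}\frac{\|\tilde X_j\|^2}{N}T_j(M)=\Big(1-\frac mN\Big)\|\tilde Y\Theta+P\Xi\|_F^2-\frac mN\|(I-P)\Xi\|_F^2.$$

Apply (11) to both norms, conditionally on $\tilde Y$. The trace terms are $m\operatorname{tr}\Omega$ and $(N-m)\operatorname{tr}\Omega$, and with the displayed weights they cancel exactly. Since $\tilde Y^T\tilde Y\succeq nI/2$ and $m/\sqrt N\le\sqrt m$,

$$\sum_{j\in J}\frac{\|\tilde X_j\|^2}{N}T_j(M)\ge\frac n8\|\Theta\|_F^2-C\big(\sqrt{m|J|z}+z\big).\tag{15}$$

If $a=0$, then $V(M)=0$ and (13) is trivial. Otherwise take $J=M_0\setminus M$. By (12), the left side of (15) is at most $CaT^+(M)$. Since $\Sigma_{M\cup J}=\Sigma$ and $\operatorname{cov}(x_J\mid x_M)\succeq\phi I$,

$$V(M)=\operatorname{tr}\{\Theta\operatorname{cov}(x_J\mid x_M)^{-1}\Theta^T\}\le\|\Theta\|_F^2/\phi.$$

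This proves (13).

**Step 2: deletions.** Now let $J=M\setminus M_0$, $W=(X_M^TX_M)^{-1}$ and $t=T^-(M)$. We may assume $t\ge2$, since (14) is otherwise trivial.

Let $\hat\beta_j^T$ be row $j$ of $\hat B_M$. The identity $S_{M\setminus\{j\}}=S_M+\hat\beta_j\hat\beta_j^T/W_{jj}$ gives, for $j\in J$ and $T=T_j(M\setminus\{j\})$,

$$\frac{\hat\beta_j^TS_M^{-1}\hat\beta_j}{W_{jj}}=\frac{m+T}{N+1-m-T}\ge\frac{m+t}{N-m-1}.$$

Summing over $J$ yields

$$Q:=\|(\hat B_M)_JS_M^{-1/2}\|_F^2\ge\frac{m+t}{N-m-1}\operatorname{tr}W_{JJ}.\tag{16}$$

Given $X_M$ and $S_M$, the matrix inside this norm is Gaussian. Its mean is $(B_M)_JS_M^{-1/2}$ and its covariance is $S_M^{-1}\otimes W_{JJ}$, which has norm at most $C/n^2$ by (12). The rows of $B$ in $J$ vanish, so (7) gives $\|(B_M)_J\|_F^2\le V(M)/\phi$. By (11),

$$Q\le\operatorname{tr}(W_{JJ})\operatorname{tr}(S_M^{-1})+C\{nV(M)+d\lambda\}/n^2.\tag{17}$$

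It remains to bound $\operatorname{tr}S_M^{-1}$. Write $S_M=Z^TZ$, where $Z$ is an $N\times m$ standard Gaussian matrix with singular values $s_i$. Consider $\sum_i\min(s_i^{-2},2/n)$. The vector of singular values is 1-Lipschitz in Frobenius norm, so this function is $6\sqrt m\,n^{-3/2}$-Lipschitz in $Z$. Its mean is at most $\mathbb E\operatorname{tr}S_M^{-1}=m/(N-m-1)$, and it equals $\operatorname{tr}S_M^{-1}$ under (12). Gaussian concentration and $z\le n$ give

$$\operatorname{tr}S_M^{-1}\le\frac m{N-m-1}+\frac{C\sqrt m}{n}.$$

Finally, $W_{jj}\ge\|X_{\{j\}}\|^{-2}\ge\phi/(2n)$. Comparing (16) with (17) therefore gives

$$t\le C\sqrt m+C\{nV(M)+d\lambda\}/b.$$

Since $b\sqrt m\le d\lambda$, this proves (14). □

*Proof of Theorem 1.* Put $\gamma=2C_0^2$ and $A=\max(16,4\gamma)$. Enlarge the constant in the sample size condition so that $\tau\le n/100$ and $K>(8\gamma+1)k$.

By the calculation in (4), each of the following moves multiplies the score by at least $(1+\tau/n)^{n/2}\ge e^{\tau/4}\ge p^4$:

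- adding $j$, if $T_j(M)\ge3\tau$;
- deleting $i$, if $T_i(M\setminus\{i\})\le\tau$;
- replacing $i$ by $j$, if $T_j(M)-T_i\big((M\cup\{j\})\setminus\{i\}\big)\ge\tau$.

Let $M$ be stable, and suppose that $b>8\gamma a$. Then $d\le2b$, and (13) gives

$$U:=\frac{C_0\{nV(M)+d\lambda\}}b\le\frac{\gamma\{aT^+(M)+d\lambda\}}b\le\frac{T^+(M)}8+\frac\tau2.$$

No deletion is available, so $\tau<T^-(M)\le U$. It follows that $T^+(M)>4\tau$ and $U<T^+(M)/4$.

Let $j\in M_0\setminus M$ attain $T^+(M)$. Adding $j$ leaves $b$ unchanged and does not increase $d$ or $V$. By (14), $T^-(M\cup\{j\})\le U<T^+(M)-\tau$. A swap is then available, which contradicts stability.

Thus $b\le8\gamma a$, and in particular $|M|<K$. Additions are allowed, so stability gives $T^+(M)<3\tau$. Substituting in (13) proves (8).

Finally, (12) gives $S_\emptyset\preceq2n\,\mathcal I(0)\Sigma$ and $S_M\succeq n\Sigma/2$ for all $|M|\le K$. Hence $\log\{R(M)/R(\emptyset)\}\le\frac{nm}2\log\{4\mathcal I(0)\}$. Each move adds at least $4L$ to the log score, which bounds the number of moves. □

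## Appendix B. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* For small $c$, (8) gives $V(M)\le1/2$. The eigenvalues of $I-\Sigma_M^{-1}\Sigma$ then lie in $[0,1/2]$. Therefore $\Sigma_M\preceq2\Sigma$ and

$$\|\Gamma^{1/2}(B_M-B)\Sigma^{-1/2}\|_F^2=\operatorname{tr}(\Sigma^{-1}\Sigma_M-I)\le2V(M)\le Ca\lambda/n.\tag{18}$$

For each fixed $M$, the $|M|\times m$ matrix $Z_M=(X_M^TX_M)^{1/2}(\hat B_M-B_M)\Sigma_M^{-1/2}$ is standard Gaussian. The union bound of Appendix A gives, for all $|M|\le K$,

$$\|Z_M\|^2\le C(m+|M|+z),\qquad\|Z_M\|_F^2\le C(m|M|+z),$$
$$\|\Sigma_M^{-1/2}\hat\Sigma_M\Sigma_M^{-1/2}-I\|\le C\sqrt{(m+|M|+z)/n}.$$

A stable model has $|M|\le Ck$ and $z\le CkL$. By (12) and $\Sigma_M\preceq2\Sigma$, the spectral and Frobenius norms of $\Gamma^{1/2}(\hat B_M-B_M)\Sigma^{-1/2}$ are at most $2/\sqrt n$ times those of $Z_M$. With (18), these bounds prove (a) and (b).

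The left side of (18) is at least $\phi\sum_{j\in M_0\setminus M}\beta_j^T\Sigma^{-1}\beta_j$. The condition in (c) therefore forces $a=0$, and (8) gives $b=0$.

So $M_0$ is the only stable model. Assign to every other model a neighbor with at least $p^4$ times its score. These links form a tree rooted at $M_0$, with at most $p^{2i}$ models at depth $i$. Hence

$$\sum_{M\ne M_0}R(M)/R(M_0)\le\sum_{i\ge1}p^{-2i}\le2p^{-2}.\qquad\square$$

*Proof of Corollary 1.* Given the first sample, the held-out residuals and the new residual are iid $N_m(0,\Omega)$, where $\Sigma\preceq\Omega\preceq\mathcal I(\hat B_{\hat M})\Sigma$. Hotelling's distribution gives exact coverage.

In a unit direction $w$, the squared ratio of widths is $q_nw^TS'w/\{\chi_m^2(\alpha)w^T\Sigma w\}$. Since $m/n\to0$, we have $nq_n/\chi^2_m(\alpha)\to1$, and $\|\Omega^{-1/2}S'\Omega^{-1/2}/n-I\|\to0$ in probability. Theorem 2(a) completes part (a).

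With $M=M_0$ fixed, (5) is an exact Hotelling region. Part (b) then follows from Theorem 2(c). □

## Appendix C. Proof of Theorem 3

Take $\Sigma=I$, by invariance in (a) and by whitening in (b). For a size bound $s$, let $\eta=C\sqrt{(m+sL)/n}$, which will be at most $1/2$. The Gaussian matrix bound and a union bound give, with probability at least $1-Cp^{-2}$, for all $|M|\le s$,

$$\|H_ME\|^2\le n\eta^2,\qquad\|E^TE/n-I\|\le\eta/2,\qquad X_M^TX_M\succeq n\Gamma_{MM}/2.$$

Write $\bar M=M\cup M_0$ and $\Delta_M=(S_M-S_{\bar M})/n\succeq0$. If $|\bar M|\le s$, then $\|S_{\bar M}/n-I\|\le\eta$. Since $X(\hat B_M-B)=H_{\bar M}E-(H_{\bar M}-H_M)Y$, we obtain

$$\mathcal I(\hat B_M)-1\le4(\eta^2+\|\Delta_M\|),\qquad\|\hat\Sigma_M-I\|\le\eta+\|\Delta_M\|.\tag{19}$$

**Part (a).** Take $s=2k$. Let $\Lambda(M)$ be the maximum, over $|M'|\le k$, of the largest eigenvalue of $S_{M\cup M'}^{-1}S_M$. Choose $M$ of size at most $k$ to minimize $\Lambda$.

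We have $S_{M_0}-S_{M_0\cup M'}\preceq n\eta^2I$ and $S_{M_0\cup M'}\succeq nI/2$. Thus $\Lambda(M)\le\Lambda(M_0)\le1+2\eta^2$. Taking $M'=M_0$ gives $\|\Delta_M\|\le3\eta^2$, and (19) applies.

**Part (b).** Take $s=C'kL^2$ for a large $C'$ depending on $\phi$ and $h$. With probability tending to one, we also have $\|S_\emptyset\|\le2np^h$ and the column bound in (12). The observable matrix $\Psi_M=S_M/n-(1-\eta)I$ decreases as $M$ grows. While $|\bar M|\le s$, it satisfies

$$\Delta_M\preceq\Psi_M\preceq\Delta_M+2\eta I.$$

Start with $M=\emptyset$ and $U=I_m$. In each round, $U$ has $q$ orthonormal columns. Repeatedly add the predictor that most reduces $\operatorname{tr}(U^T\Psi_MU)$, until this trace is at most $4\eta q$.

To count the steps, put $\tilde X_j=(I-H_M)X_{\{j\}}$. The Gram matrix of these vectors for $j\in M_0\setminus M$ is at least $\phi nI/2$, so

$$n\operatorname{tr}(U^T\Delta_MU)\le\frac2{\phi n}\sum_{j\in M_0\setminus M}\|\tilde X_j^TYU\|^2\le Ck\max_{j\notin M}\frac{\|\tilde X_j^TYU\|^2}{\|\tilde X_j\|^2}.$$

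The last maximum is $n$ times the best one-step reduction. Before the round ends, $\operatorname{tr}(U^T\Delta_MU)\ge\frac12\operatorname{tr}(U^T\Psi_MU)$. Each step therefore multiplies the trace by at most $1-c/k$. Since $\eta\ge p^{-1/2}$, a round takes $O(kL)$ steps, with a constant independent of $C'$.

After the round, fewer than $q/2$ eigenvalues of $U^T\Psi_MU$ exceed $8\eta$. Replace $U$ by a basis of the corresponding directions and continue until none remain. There are $O(L)$ rounds, so $|\bar M|\le s$ throughout if $C'$ is large.

At the end, $\mathbb R^m$ is an orthogonal sum of $O(L)$ subspaces, on each of which the quadratic form $\Psi_M$ is at most $8\eta$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Thus $\|\Delta_M\|\le\|\Psi_M\|=O(\eta L)\to0$, and (19) completes the proof. □

## Appendix D. Proof of Theorem 4

**Part (a).** Let $\mathcal L_G$ be the likelihood ratio to $\mathbb Q$ of $n$ Gaussian pairs with identity marginal covariances and cross-covariance $G$. Since $\Sigma$ is positive definite, $\|G\|<1$. For $\|G_1\|,\|G_2\|<1$ and $|t|\le1$, a Gaussian integral gives

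$$\mathbb E_{\mathbb Q}[\mathcal L_{tG_1}\mathcal L_{G_2}]=|I-tG_1^TG_2|^{-n}.\tag{20}$$

For one pair, the Hermite generating function has expectation

$$\mathbb E\exp\{\xi^Tx+\zeta^Ty-\|\xi\|^2/2-\|\zeta\|^2/2\}=\exp(\xi^TG\zeta).$$

So $\mathcal L_G$ has only Hermite components of even degree, and the component of degree $2i$ is homogeneous of degree $i$ in $G$. The inner product of two such components is therefore the coefficient of $t^i$ in (20).

Take independent draws $G_1=\Pi_1GO_1$ and $G_2=\Pi_2GO_2$, with random permutations $\Pi_1,\Pi_2$ and Haar matrices $O_1,O_2$. Then $G_1^TG_2$ is similar to $\Phi O$, where $\Phi=G^T\Pi_1^T\Pi_2G$ and $O$ is an independent Haar matrix. The projection $\mathcal L^{\le D}$ of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ thus satisfies

$$\|\mathcal L^{\le D}\|_{L^2(\mathbb Q)}^2=\sum_{i\le D/2}\mathbb E\,[t^i]\,|I-t\Phi O|^{-n},\tag{21}$$

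where $[t^i]$ extracts a coefficient. Terms with odd $i$ vanish, because $-O$ has the same law as $O$.

Let $Z$ be the overlap of the two permuted supports. The matrix $\Phi$ is a sum of $Z$ rank-one matrices, each of norm at most $\omega$. Its singular value decomposition $\Phi=\sum_l\sigma_la_lb_l^T$ therefore has $\sum_l\sigma_l\le Z\omega$.

Let $W$ be an independent $m\times n$ standard complex Gaussian matrix. For small $t$,

$$|I-tT|^{-n}=\mathbb E\exp\{t\operatorname{tr}(TWW^*)\}.$$

This holds for Hermitian $T$ by diagonalization, and for all $T$ by analyticity. Consequently,

$$[t^i]\,|I-t\Phi O|^{-n}=\frac1{i!}\,\mathbb E_W\Big(\sum_l\sigma_l\,b_l^TOWW^*a_l\Big)^i.\tag{22}$$

We bound the moments of each summand for even $i$ with $2\le i\le D$. The vector $O^Tb_l$ is uniform on the sphere, and one of its coordinates has $i$th moment

$$\frac{(i-1)!!}{m(m+2)\cdots(m+i-2)}\le\nu^i,\qquad\nu=\min\{1,\sqrt{D/m}\}.$$

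Minkowski's inequality in $L^{i/2}$, applied to the squared real and imaginary parts, gives $\mathbb E|b_l^TOg|^i\le\nu^i\|g\|^i$ for every complex vector $g$.

By unitary invariance, $\|WW^*a_l\|^2$ has the law of $\gamma_1(\gamma_1+\gamma_2)$, where $\gamma_1$ and $\gamma_2$ are independent gamma variables of shapes $n$ and $m-1$. Hence

$$\mathbb E\|WW^*a_l\|^i\le\mathbb E(\gamma_1+\gamma_2)^i\le(n+m+D)^i.$$

Put $s=(n+m+D)\nu\omega$. By Minkowski's inequality, the average of (22) over $O$ has absolute value at most $(sZ)^i/i!$. So (21) is at most $\mathbb Ee^{sZ}$.

The variable $Z$ is hypergeometric. For $s\ge0$, its moment generating function is at most that of a $\mathrm{Bin}(k,k/p)$ variable (Hoeffding 1963, Theorem 4). Condition (9) says that $e^s\le\sqrt p/k$, so

$$\|\mathcal L^{\le D}\|^2_{L^2(\mathbb Q)}\le\exp(k^2e^s/p)\le e^{k/\sqrt p}.$$

The claim follows by applying the Cauchy–Schwarz inequality to

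$$\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F=\mathbb E_{\mathbb Q}[(\mathcal L^{\le D}-1)(F-\mathbb E_{\mathbb Q}F)].$$

**Part (b).** Under $\mathbb P$, condition on the permutation and rotation, and let predictor $j$ attain $\omega$. Apply (15) with $M=\emptyset$, $J=\{j\}$ and $z=2L$. Here $\|\Theta\|_F^2=\omega$, so $T_j(\emptyset)\ge3\tau$ when $n\omega/\lambda$ is large. The empty model is then unstable.

Under $\mathbb Q$, $M_0$ is empty, so (8) excludes every nonempty stable model. A maximizer of $R$ is always stable, so the empty model is stable. □

## Appendix E. Proof of Theorem 5

Take an instance of (A3) with $\ell=\lfloor m^{1/2-\delta/2}\rfloor$, and put

$$\mu^2=16n\theta/(k\ell)\le32m^{-\delta/2}.$$

**Step 1: from bits to Gaussians.** We use the rejection kernel of Ma and Wu (2015) and Brennan, Bresler, and Huleihel (2018). Let $f_0$ and $f_1$ be the densities of $N(0,1)$ and $N(\mu,1)$. Replace each one by a draw from $f_1$. Replace each zero by a draw from the density proportional to $(2f_0-f_1)_+$. Rejection sampling from $f_0$ produces the latter with acceptance probability at least $1/2$, so $n$ attempts per entry suffice with probability $1-o(1)$.

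A fair bit is mapped to a law whose total variation distance from $f_0$ is at most

$$\int(f_1-2f_0)_+\le\Pr\{N(\mu,1)>(\log2)/\mu\}=o\big(1/(pm)\big).$$

Up to total variation $o(1)$, the resulting $p\times m$ matrix $Z$ is standard Gaussian under the null. Under the alternative it has the additional mean $\mu\sqrt{k\ell}\,vu^T$, where $v$ and $u$ are the normalized indicators of the planted rows and columns.

**Step 2: from Gaussians to regression.** Draw independent standard Gaussian matrices $Y$ and $\Xi$, of sizes $2n\times m$ and $2n\times p$. With probability $1-o(1)$, $\|Y\|\le4\sqrt n$. On this event, set

$$X=\frac{YZ^T}{4\sqrt n}+\Big(I-\frac{YY^T}{16n}\Big)^{1/2}\Xi.$$

Given $Y$ and the planted sets, the columns of $X$ are independent Gaussian vectors with identity covariance. The mean of $X$ is zero under the null and $\sqrt\theta\,Yuv^T$ under the alternative. Up to total variation $o(1)$, we thus have $2n$ independent observations from $N(0,I_{p+m})$ or from (10).

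**Step 3: from an algorithm to a test.** Run the supposed algorithm on the first $n$ observations, and call the rest $(X',Y')$. Under the alternative, $u^T\Sigma u=1/\kappa$.

(a) Let $F$ be the matrix of predictions at $X'$. Reject the null if the smallest singular value of $Y'-F$ is at most $\sqrt{n/2}$. Under the alternative, a successful predictor has $\mathbb E\|(Y'-F)u\|^2\le n/8$. By Markov's inequality, the test errs with probability at most $0.1+0.25$. Under the null, $F$ is independent of $Y'$. Projecting away its columns leaves a standard Gaussian matrix with at least $n-m$ rows. The smallest singular value is therefore at least $(1-o_P(1))\sqrt n$.

(b) Reject if $\hat\Sigma$ has an eigenvalue below $\kappa^{-1/2}$. On success, its smallest eigenvalue is at least $\kappa^{-1/3}$ under the null and at most $\kappa^{-2/3}$ under the alternative.

(c) For each listed model, compute $S_M$ on $(X',Y')$. Reject if any of these matrices has an eigenvalue below $n/2$. Under the null, each does so with probability at most $e^{-cn}$, and the list has polynomial length. Under the alternative, a listed $M\supseteq M_0$ has $u^TS_Mu\sim\chi^2_{n-|M|}/\kappa$, which is below $n/2$ with probability tending to one.

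(d) Reject if $\|\hat B\|>\sqrt\theta/4$. Since $\Gamma\succeq I$ and $\Sigma\preceq I$, success implies $\|\hat B-B\|\le\sqrt{\theta/20}<\sqrt\theta/4$. Under the null $B=0$, and under the alternative $\|B\|\ge\sqrt\theta/2$.

Each test runs in polynomial time, and its error probabilities sum to at most $0.35+o(1)$. This contradicts (A3). □

## Acknowledgments

The averaging over missed and spurious predictors in Appendices A and C follows single-response arguments of Zhang (2011) and Das and Kempe (2011). The use of additions, deletions and swaps to establish unimodality follows Yang, Wainwright, and Jordan (2016).
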